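# ADMISSIBLE SIMULTANEOUS IMPROVEMENT FOR NORMAL AND POISSON MEANS

Claude

*Autonomous unpublished manuscript*

## Summary

Consider $p\ge3$ normal means with known covariance under a compact class of positive definite quadratic losses, or $p\ge2$ Poisson means under a compact class of positively weighted normalized squared error losses. Necessary and sufficient conditions are given for the existence of an admissible estimator, and of a proper Bayes estimator, that dominates the usual estimator under every loss in the class. If the weights are known only within a factor $K$, a proper Bayes estimator of this kind exists in some dimension if and only if $K$ is below an explicit constant. The constant is about $4.15$ for normal means and about $8.09$ for Poisson means. For normal means, once $K$ reaches this constant, every estimator that improves under all the weights is inadmissible, whatever the dimension.

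*AMS subject classification:* 62C15, 62C10, 62C20.

*Key words and phrases:* Admissibility, proper Bayes minimax estimator, incompletely specified loss, normal, Poisson, differential inequality.

## 1. Introduction

Let $X_1,\dots,X_p$ be independent with means $\theta_1,\dots,\theta_p$. Suppose that they are normal with unit variances, $p\ge3$, and the loss is
$$\sum_{i=1}^p d_i(\theta_i-a_i)^2,\tag{1.1}$$
or that they are Poisson with $\theta_i>0$, $p\ge2$, and the loss is
$$\sum_{i=1}^p d_i(\theta_i-a_i)^2/\theta_i .\tag{1.2}$$
In both cases $X=(X_1,\dots,X_p)'$ is minimax but inadmissible (Stein [20], Clevenson and Zidek [7]).

When the weight vector $d$ is known only to lie in a set $\mathcal D$, one wants a single estimator that dominates $X$ for every $d\in\mathcal D$. We call it a *simultaneous improvement*. Brown [4] and Shinozaki [18] studied this problem, and Ghosh and Auer [9] constructed such estimators in exponential families. For $\mathcal D=[1,K]^p$, the results of [9] supply one for $K<p-1$ in the normal case and for every $K$ in the Poisson case.

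For a single loss much more is known. The improvement can be chosen admissible. It can even be chosen proper Bayes when $p\ge5$ in the normal case (Strawderman [23]) and when $p\ge3$ in the Poisson case ([7], Ghosh and Parsian [10]). Neither property depends on the weights. An admissible simultaneous improvement would therefore be better than $X$ for every user, and no user could improve on it. The related results known to us are sufficient conditions for particular classes of losses, such as those of Stoltenberg and Hjort [22] and Matsuda and Strawderman [16]. This paper determines when such an estimator exists, for every compact $\mathcal D\subset(0,\infty)^p$.

Section 2 attaches a number $\gamma$ to the class of losses and treats normal means, allowing non-diagonal losses as well. Section 3 treats Poisson means. Put $n=p$ in the first case and $n=2p$ in the second. An admissible simultaneous improvement exists if and only if $\gamma\ge n/2-1$, and a proper Bayes one exists if and only if $\gamma>n/2$. The necessity assertions cover all estimators and concern their true risks.

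In Section 4, $\gamma$ is estimated for $\mathcal D=[1,K]^p$ with an error that is bounded in $p$. This produces the critical ratios $4.15$ and $8.09$. For example, take $p\ge7$ normal means and weights known within a factor of five. Simultaneous improvements exist, but all of them are inadmissible. With a factor of four, a proper Bayes one exists for all large $p$. It cannot be spherically symmetric, since admissible spherically symmetric estimators already fail at a factor of two.

The proofs combine Stein's identity [21] with the fundamental solutions of nonlinear elliptic equations found by Armstrong, Sirakov and Smart [1]. The link between admissibility and the tail of the marginal density is due to Brown [3]. Its Poisson version, in which $p$ means behave like $2p$ normal means, was developed by Johnstone [12], [13]. We pass from the risk to the bias as in Hodges and Lehmann [11], and our priors are non-spherical relatives of the Student priors in [8]. The one-coordinate profile in Section 4 is the self-similar solution of Barenblatt's filtration equation ([2], [14]); the properties needed here are proved directly.

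## 2. Estimators in the normal case

Let $\mathcal Q$ be a nonempty compact set of positive definite matrices of order $n\ge3$. Write
$$\Delta_Qu=\operatorname{tr}(Q\nabla^2u),\qquad |b|_Q^2=b'Qb .$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

Call $w\in C^2(R^n\setminus\{0\})$ *logarithmic* if $w(tz)=w(z)+\log t$ for all $t>0$. Then $e^{w}$ is comparable to $|z|$, and $z'\nabla w=1$, so $|\nabla w|\ge1/|z|$. Define $\gamma=\gamma(\mathcal Q)$ as the supremum of the numbers $g$ for which some logarithmic $w$ satisfies
$$\Delta_Qw\ge g|\nabla w|_Q^2\qquad(z\ne0,\ Q\in\mathcal Q).\tag{2.1}$$

By Theorem 3 of [1], there is a number $\alpha>-1$ such that $\max_Q\Delta_Q\Phi=0$ has a viscosity solution on $R^n\setminus\{0\}$ of the following kind. Either $\alpha\Phi>0$ and $\Phi$ is homogeneous of degree $-\alpha$, or $\alpha=0$ and $\Phi(tz)=\Phi(z)-\log t$. The operator is convex and uniformly elliptic, so $\Phi$ is $C^2$ by the Evans–Krylov theorem ([6], Chapter 6). Put $v=-\alpha^{-1}\log(\alpha\Phi)$, or $v=-\Phi$ if $\alpha=0$. Then $v$ is logarithmic and
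$$\min_{Q\in\mathcal Q}\{\Delta_Qv-\alpha|\nabla v|_Q^2\}=0\qquad(z\neq0).\tag{2.2}$$
If $w$ satisfies (2.1), then $w-v$ is homogeneous of degree zero and has a maximum. There $\nabla w=\nabla v$ and $\nabla^2w\le\nabla^2v$, so $g\le\alpha$. Hence $\gamma=\alpha$, and the supremum is attained by $v$.

Given $w$ satisfying (2.1) with $g>0$, and $A\ge1$, put
$$e^{h(z)}=\{A^2+e^{2w(z)}\}^{-g},\tag{2.3}$$
where $e^{2w(0)}=0$. Now let $X\sim N_p(\theta,I)$ with $n=p$, and let the loss be $|\theta-a|_Q^2$ with $Q\in\mathcal Q$.

**THEOREM 1.** *Let $p\ge3$.*

*(i) An admissible simultaneous improvement exists if and only if $\gamma(\mathcal Q)\ge p/2-1$.*

*(ii) A proper Bayes simultaneous improvement exists if and only if $\gamma(\mathcal Q)>p/2$.*

*Moreover, if (2.1) holds with $g>0$ and $A$ is large enough, the generalized Bayes estimator for the prior density $e^{h(\theta)}$ is a simultaneous improvement. It is admissible if $g\ge p/2-1$, and proper Bayes if $g>p/2$.*

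*Remark 1.* The Bayes estimator does not depend on $Q$. Neither does admissibility (Shinozaki [17]). Indeed, if $\delta$ has finite risk and $\delta+\psi$ dominates it under $Q_1$, then $\delta+\varepsilon Q_2^{-1}Q_1\psi$ dominates it under $Q_2$ for small $\varepsilon>0$. The same holds for (1.2).

*Remark 2.* A linear change of variables shows that $\gamma$ is unchanged when every $Q$ is replaced by $B'QB$, with $B$ nonsingular. So the criteria (i) and (ii) hold for any known nonsingular covariance matrix.

Two lemmas will be used here and in Section 3.

**LEMMA 1.** *Let $S(z)=A+|z|$. With constants independent of $A$, the function $e^h$ is comparable to $S^{-2g}$, and for $z\ne0$ and $Q\in\mathcal Q$,*
$$|\nabla h|\le C/S,\qquad \|\nabla^2h\|\le C/S^2,\qquad 2\Delta_Qh+|\nabla h|_Q^2\le-cA^2/S^4.\tag{2.4}$$
*For any $z^0$, with $\Lambda=1+|z-z^0|$,*
$$\Lambda^{-1}\le S(z)/S(z^0)\le\Lambda,\qquad |\nabla h(z)-\nabla h(z^0)|\le C\Lambda^3/S(z^0)^2.\tag{2.5}$$

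PROOF. The function $e^{2w}$ is comparable to $|z|^2$, its gradient is $O(|z|)$, and its Hessian is bounded. This gives the size of $e^h$ and the first two bounds in (2.4). Write $h=-H(w)$. Then $H$ is convex and $H'=2ge^{2w}/(A^2+e^{2w})$. By (2.1),
$$2\Delta_Qh+|\nabla h|_Q^2\le-H'(2g-H')|\nabla w|_Q^2=-\frac{4g^2A^2e^{2w}|\nabla w|_Q^2}{(A^2+e^{2w})^2},$$
and $e^w|\nabla w|\ge c$. The first part of (2.5) holds because $A\ge1$. The second follows by integrating the Hessian bound along a segment. ∎

In particular, $c\Lambda^{-2g}\le e^{h(z)-h(z^0)}\le C\Lambda^{2g}$. So if each moment of $\Lambda$ is bounded over a family of probability laws, it remains bounded, uniformly in $A$, after the laws are reweighted by $e^h$.

Fix $Q_0\in\mathcal Q$. Let $\varphi_t$ be the $N_n(0,t^2Q_0)$ density, and write $U_t=U*\varphi_t$.

**LEMMA 2.** *Let $U$ be Lipschitz on $R^n$, and suppose that*
$$2\Delta_QU_t+|\nabla U_t|_Q^2\le Ct^{-3}\qquad(t\ge1,\ Q\in\mathcal Q).\tag{2.6}$$
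*If $g>0$ and $g\ge\gamma$, then $U(z)+2g\log(1+|z|)$ is bounded below.*

PROOF. We have $\partial U_t/\partial t=t\Delta_{Q_0}U_t\le Ct^{-2}$. Also $U-U_1$ is bounded. Hence
$$U\ge U_t-C\qquad(t\ge1).\tag{2.7}$$

For large $t$, put $r=t^{5/4}$, $M=t^{1/10}$ and $\sigma=e^v/r$. On the annulus $1\le\sigma\le M$ consider
$$u=e^{U_t/2},\qquad \psi=\sigma^{-g}+M^{-1}\sigma^{-g-1}-2M^{-g}.$$
By (2.6), $\Delta_Qu\le Ct^{-3}u$ for all $Q$. At a given point, choose $Q$ attaining the minimum in (2.2). Then $\Delta_Q\sigma^{-\beta}=\beta(\beta-\gamma)\sigma^{-\beta}|\nabla v|_Q^2$ for every $\beta$. Since $\psi\le2\sigma^{-g}$, it follows that
$$\Delta_Q\psi\ge cM^{-4}r^{-2}\sigma^{-g}\ge ct^{-2.9}\psi .$$
At a positive interior maximum of $\psi/u$ we would have $\Delta_Q\psi\le(\psi/u)\Delta_Qu\le Ct^{-3}\psi$, which is impossible for large $t$. Also $\psi<0$ on $\sigma=M$. So $\psi/u$ is largest on $\sigma=1$.

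Put $\mu(t)=\min_{\sigma=1}(U_t+2gv)$ and $\varepsilon=\min(g,1)/10$. Taking logarithms, we obtain
$$U_t+2gv\ge\mu(t)-Ct^{-\varepsilon}\qquad\text{on } r\le e^v\le4r.\tag{2.8}$$

Now let $e^{v(z)}=(2t)^{5/4}$. A ball of radius $cr$ about $z$ lies in the region of (2.8). We have $U_{2t}(z)=EU_t(z+\zeta)$ with $\zeta\sim N_n(0,3t^2Q_0)$. If $|\zeta|\le cr$, apply (2.8) at $z+\zeta$ and use $|v(z+\zeta)-v(z)|\le C|\zeta|/r$. Otherwise apply (2.8) at $z$ and use $U_t(z+\zeta)\ge U_t(z)-C|\zeta|$. Both $E|\zeta|/r$ and $E[|\zeta|;|\zeta|>cr]$ are $O(t^{-1/4})$. Thus
$$\mu(2t)\ge\mu(t)-Ct^{-\varepsilon}.$$
So $\mu$ is bounded below along the powers of two. The corresponding regions in (2.8) cover the complement of a bounded set, and (2.7) finishes the proof. ∎

PROOF OF THEOREM 1. We use two results of Brown [3]. First, every admissible estimator equals $x+\nabla\log m(x)$ almost everywhere, where $m$ is the everywhere finite marginal density of some prior measure. Second, if $\nabla\log m$ is bounded, this estimator is admissible if and only if
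$$\inf_j\int|\nabla j|^2m\,dx=0,\tag{2.9}$$
where $j$ ranges over the piecewise smooth functions that equal one on the unit ball and vanish at infinity.

*Sufficiency.* Let $m$ and $E^x$ be the marginal density and posterior expectation for $e^h$. Apply Lemma 1 with $z=\theta$ and $z^0=x$. Each $E^x\Lambda^q$ is bounded uniformly in $x$ and $A$, and $m\le CS^{-2g}$. Also $\phi=\nabla\log m=E^x\nabla h$ is bounded and has bounded derivatives.

By Stein's identity, the risk of $X+\phi(X)$ minus that of $X$ is the expectation of
$$2\Delta_Qm/m-|\phi|_Q^2=E^x\{2\Delta_Qh+|\nabla h|_Q^2\}+E^x|\nabla h-E^x\nabla h|_Q^2 .$$
By (2.4) and (2.5), this is at most $(C-cA^2)S(x)^{-4}$. For large $A$ it is negative for all $x$ and $Q$.

If $g>p/2$, the prior is finite. If $g\ge p/2-1$, take $M>1$ and
$$j(z)=\min\{1,(2-\log|z|/\log M)^+\}.\tag{2.10}$$
The integral in (2.9) is then $O(1/\log M)$, so the estimator is admissible. The choice $w=v$, $g=\gamma$ proves sufficiency in (i) and (ii).

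*Necessity.* Let $\delta(x)=x+\phi(x)$, with $\phi=\nabla\log m$, be an admissible or proper Bayes simultaneous improvement. It is the gradient of the convex function $|x|^2/2+\log m$. Hence
$$\phi(x)'(y-x)\le(\delta(y)-x)'(y-x).$$
Take positive parts, and then expectations with $y\sim N_p(x,I)$. Since the risk is bounded, Schwarz's inequality shows that $\phi$ is bounded.

Therefore $U(\theta)=E_\theta\log m(X)$ is Lipschitz, and $U-\log m$ is bounded. Also $\nabla U=E_\theta\phi$ and $\Delta_QU=E_\theta(X-\theta)'Q\phi$. Domination gives
$$0\ge2\Delta_QU+E_\theta|\phi|_Q^2\ge2\Delta_QU+|\nabla U|_Q^2 .$$
By Jensen's inequality the same holds for $U_t$. Lemma 2 yields
$$m(x)\ge c(1+|x|)^{-2g}\qquad\text{for each } g>0 \text{ with } g\ge\gamma.$$

If $\gamma\le p/2$, take $g=p/2$. Then $\int m=\infty$, so the prior is not proper.

If $\gamma<p/2-1$, take $g<p/2-1$. On each ray, for any $j$ in (2.9),
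$$1\le\Big(\int_1^\infty|\nabla j|\,dr\Big)^2\le C\int_1^\infty|\nabla j|^2m\,r^{p-1}dr\int_1^\infty r^{2g+1-p}dr .$$
The last integral is finite. So (2.9) fails, and $\delta$ is inadmissible. ∎

*Example 1.* Let $\mathcal Q=\{Q:I\le Q\le KI\}$. For $v=\log|z|$ and $\omega=z/|z|$,
$$|z|^2\{\Delta_Qv-\alpha|\nabla v|_Q^2\}=\operatorname{tr}Q-(\alpha+2)\omega'Q\omega .$$
For $\alpha>-1$ the minimum over $\mathcal Q$ is $p-1-(\alpha+1)K$. Hence $\gamma=(p-1)/K-1$. An admissible simultaneous improvement exists exactly when $K\le2(p-1)/p$, and a proper Bayes one exactly when $K<2(p-1)/(p+2)$. For $K=1$ the last condition is Strawderman's $p\ge5$.

An orthogonally equivariant estimator that improves under (1.1) for all $d\in[1,K]^p$ also improves for all of this $\mathcal Q$. It is therefore inadmissible if $K\ge2$.

## 3. The Poisson family

Let the $X_i$ be Poisson with joint probability function $P_\theta(x)$. Let the loss be (1.2), with $d$ in a nonempty compact set $\mathcal D\subset(0,\infty)^p$. Put $n=2p$, and let $\gamma(\mathcal D)$ be the exponent of the class of matrices
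$$Q_d=\operatorname{diag}(d_1,d_1,\dots,d_p,d_p),\qquad d\in\mathcal D.$$

Write $z=(z_1,\dots,z_p)$ with $z_i\in R^2$. Functions of $\theta$ are regarded as functions of $z$ through $\theta_i=|z_i|^2$. This map carries Lebesgue measure to a multiple of Lebesgue measure. With $\partial_i=\partial/\partial\theta_i$, and with $\nabla_i$ and $\operatorname{div}_i$ acting on $z_i$,
$$\nabla_iu=2z_i\partial_iu,\qquad \operatorname{div}_i(z_iu)=2\partial_i(\theta_iu).\tag{3.1}$$
For $g>0$, (2.1) says that $\Delta_Qe^{-gw}\le0$. We may average $e^{-gw}$ over rotations of each $z_i$, and so take $w$ to be a function of $\theta$.

An estimator $\delta$ with bounded risk has $\delta_i(x)=0$ when $x_i=0$, as is seen by letting $\theta_i\to0$. With $e_i$ the $i$th unit vector, write
$$\delta_i(x+e_i)=(x_i+1)r_i(x),\qquad \alpha_i(x)=(x_i+1)(r_i(x)-1),$$
and put $\alpha_i(x-e_i)=0$ when $x_i=0$. Since $\theta_iP_\theta(x)=(x_i+1)P_\theta(x+e_i)$, the component risk difference $D_i=E_\theta(\delta_i-\theta_i)^2/\theta_i-1$ is
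$$D_i=E_\theta T_i(X),\qquad T_i(x)=\frac{\alpha_i(x)^2}{x_i+1}+2\alpha_i(x)-2\alpha_i(x-e_i).\tag{3.2}$$
Since $\partial_i(\theta_iE_\theta f)=E_\theta\{(X_i+1-\theta_i)f\}$, also
$$D_i=\theta_iE_\theta(r_i-1)^2+\partial_i\{\theta_iE_\theta(r_i^2-1)\}.\tag{3.3}$$

The Bayes estimator for a prior $\pi$ with marginal $m_\pi$ has $r_i^\pi(x)=m_\pi(x+e_i)/m_\pi(x)$. For finite $\pi$, the *regret* of $\delta$ is its integrated risk minus the Bayes risk. Completing the square shows that the regret is at least
$$\sum_id_i\sum_x(x_i+1)m_\pi(x)\{r_i(x)-r_i^\pi(x)\}^2.\tag{3.4}$$
Equality holds if the $i$th component of the Bayes estimator also vanishes whenever $x_i=0$.

**THEOREM 2.** *Let $p\ge2$.*

*(i) An admissible simultaneous improvement exists if and only if $\gamma(\mathcal D)\ge p-1$.*

*(ii) A proper Bayes simultaneous improvement exists if and only if $\gamma(\mathcal D)>p$.*

*Moreover, if $w$ is a function of $\theta$ satisfying (2.1) with $g>0$, and $A$ is large enough, the generalized Bayes estimator for $e^hd\theta$ is a simultaneous improvement. It is admissible if $g\ge p-1$, and proper Bayes if $g>p$.*

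*Remark 3.* Two difficulties arise that were absent in Section 2. An admissible estimator need not be generalized Bayes on the whole lattice, and the bias of a Bayes estimator is only approximately a gradient. The error term in (2.6) is there to absorb both.

PROOF OF THEOREM 2. Steps 1 and 2 prove sufficiency, and Steps 3 to 6 prove necessity.

*Step 1: domination.* Let $m$ and $E^x$ refer to the prior $e^hd\theta$. If $x_i=0$, then $E^x\theta_i^{-1}=\infty$, so the Bayes estimate of $\theta_i$ is zero.

Represent $\theta$ by $z_i=(\sqrt{\theta_i},0)$. Fix $x$ and $i$, let $z^0$ represent $\theta^0=x+\mathbf 1$, and put
$$N=x_i+1,\qquad \varepsilon=S(z^0)^{-2}\le\min(A^{-2},N^{-1}).$$
Under the density $\theta\mapsto P_\theta(x)$, the coordinates are gamma variables whose square roots differ from $\sqrt{x_l+1}$ by amounts with uniformly bounded moments. So each $E^x\Lambda^q$ is bounded uniformly in $x$ and $A$.

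Put $h_i=\partial_ih$ and $B_i=e^{-h}\partial_i(\theta_i\partial_ie^h)$. The gradient $\nabla_ie^{2w}$ is Lipschitz and vanishes at $z_i=0$, so $|h_i|\le C/S^2$. By (3.1) and (2.4), $|B_i|\le C/S^2$ and
$$\sum_id_i(2B_i-\theta_ih_i^2)=\tfrac14\{2\Delta_{Q_d}h+|\nabla h|_{Q_d}^2\}\le-cA^2/S^4.\tag{3.5}$$
With $h_i^0=h_i(\theta^0)$, (2.5) gives
$$\sqrt{\theta_i}\,|h_i-h_i^0|\le C\varepsilon\Lambda^3,\qquad |\theta_ih_i-Nh_i^0|\le C\sqrt N\varepsilon\Lambda^4.\tag{3.6}$$

Write $\alpha=\alpha_i(x)$ and $\alpha^*=\alpha_i(x-e_i)m(x-e_i)/m(x)$, with $\alpha^*=0$ if $x_i=0$. Integration by parts, using $\partial_iP_\theta(x)=P_\theta(x-e_i)-P_\theta(x)$, gives
$$\alpha=E^x(\theta_ih_i)=O(N\varepsilon),\qquad \alpha-\alpha^*=E^xB_i=O(\varepsilon).$$
Also $E^x\theta_i=N+\alpha$. For $x_i\ge1$ we have $m(x-e_i)/m(x)=1-\alpha^*/x_i$, and so
$$T_i=2E^xB_i+\frac{\alpha^2}{N}-\frac{2\alpha^{*2}}{x_i-\alpha^*}.$$
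The last term is absent if $x_i=0$.

For large $A$, both $\alpha^2/N$ and $\alpha^{*2}/(x_i-\alpha^*)$ equal $\alpha^2/(N+\alpha)+O(\varepsilon^2)$. Indeed, the numerators are $O(N^2\varepsilon^2)$ and differ by $O(N\varepsilon^2)$, while the denominators exceed $N/3$ and differ by $O(1)$. If $x_i=0$, then $\alpha^2=O(\varepsilon^2)$. In either case,
$$T_i=E^x(2B_i-\theta_ih_i^2)+\Big\{E^x(\theta_ih_i^2)-\frac{(E^x\theta_ih_i)^2}{E^x\theta_i}\Big\}+O(\varepsilon^2).$$
The braces equal $\min_sE^x\{\theta_i(h_i-s)^2\}$, which is $O(\varepsilon^2)$ by (3.6). By (3.5), $\sum_id_iT_i\le(C-cA^2)\varepsilon^2<0$ for large $A$. This proves simultaneous domination. The prior is finite if $g>p$.

*Step 2: admissibility.* Let $g\ge p-1$. We follow Brown and Hwang [5]. Take $j$ from (2.10), and let $m_j$ be the marginal for $j^2e^hd\theta$. By (3.4) and integration by parts, the regret for this prior is
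$$\sum_id_i\sum_x\frac{(I_1+I_2)^2}{(x_i+1)m_j(x)},$$
where
$$I_1=2\int P_\theta(x)e^hj\,\theta_i\partial_ij\,d\theta,\qquad I_2=\int P_\theta(x)e^hj^2\{\theta_ih_i-\alpha_i(x)\}\,d\theta .$$
Use Schwarz's inequality and $\theta_iE_\theta(X_i+1)^{-1}\le1$. The terms $I_1^2$ then contribute at most $C\int e^h|\nabla j|^2dz=O(1/\log M)$. By Schwarz's inequality and (3.6),
$$\frac{I_2^2}{(x_i+1)m_j(x)}\le Cm(x)\varepsilon^2\le C(1+|x|)^{-g-2}.$$
This bound is summable, and the left side tends to zero for each $x$ as $M\to\infty$. So the regret tends to zero.

If the estimator were dominated, its average with the dominating estimator would have strictly smaller risk at every $\theta$. That would keep the regret away from zero. Hence the estimator is admissible. Taking $g=\gamma$ proves sufficiency in (i) and (ii).

*Step 3: approximating priors.* From now on, let $\delta$ be an admissible or proper Bayes simultaneous improvement. Fix one $d\in\mathcal D$ for computing regrets. We need finite priors $\pi_\eta$, $\eta>0$, with regret at most $\eta$ and with marginals satisfying $\inf_\eta m_\eta(x)>0$ for each $x$. If $\delta$ is proper Bayes, use its prior for all $\eta$.

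Otherwise this is Stein's necessary condition [19], and we recall the argument. Let $D(\theta,\delta')$ be the risk of $\delta'$ minus that of $\delta$. The set $\{\delta':D(\mathbf 1,\delta')\le-\eta\}$ is compact under pointwise convergence, and each $D(\theta,\cdot)$ is convex and lower semicontinuous. By admissibility and compactness, there are a finite set $\Theta_0$ and $\kappa>0$ with $\max_{\Theta_0}D(\theta,\delta')>\kappa$ on that set. Separation gives nonnegative multipliers, not all zero, such that
$$\lambda_0\{D(\mathbf 1,\delta')+\eta\}+\sum_{\theta\in\Theta_0}\lambda_\theta\{D(\theta,\delta')-\kappa\}\ge0$$
for all $\delta'$ of finite risk. The choice $\delta'=\delta$ shows that $\lambda_0>0$. Let $\pi_\eta$ be the sum of a unit mass at $\mathbf 1$ and the masses $\lambda_\theta/\lambda_0$ at $\theta\in\Theta_0$.

By (3.4), the Bayes estimators satisfy $\delta_i^\eta(y)\to\delta_i(y)$ as $\eta\to0$, whenever $y_i\ge1$.

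*Step 4: a potential for $\delta$.* Since the risk is bounded,
$$E_\theta\{(X_i+1)(r_i-1)^2\}=E_\theta(\delta_i-X_i)^2/\theta_i\le C.\tag{3.7}$$
We claim that, for a large integer $L$,
$$|\log r_i(x)|\le C/\sqrt{x_i}\qquad\text{on }\Omega=\{x:\min_lx_l\ge L\}.\tag{3.8}$$

For $y\ge\mathbf 1$, let $\mu^\eta(y)$ be the posterior mean of $(\log\theta_1,\dots,\log\theta_p)'$ under $\pi_\eta$. It is the gradient in $y$ of the convex function $\log\int\prod_l\theta_l^{y_l}e^{-\theta_l}d\pi_\eta$. By Jensen's inequality,
$$\log\delta_i^\eta(y)\le\mu_i^\eta(y)\le\log\delta_i^\eta(y+e_i).\tag{3.9}$$

Let $x\in\Omega$ and $\sigma\in\{-1,1\}^p$. For large $L$, the central limit theorem shows that the set
$$\{y:1\le\sigma_i(y_i-x_i)/\sqrt{x_i}\le2\text{ for all }i\}$$
has probability at least $10^{-p}$ under $\theta=x$. By (3.7) and the bound on the risk, it contains a point $y$ at which $\delta_i(y)$ and $\delta_i(y+e_i)$ are within $C\sqrt{x_i}$ of $x_i$ for all $i$. This $C$ does not depend on $L$. For large $L$ and small $\eta$, (3.9) gives $|\mu_i^\eta(y)-\log x_i|\le C/\sqrt{x_i}$ at each of these $2^p$ points.

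Choose $\sigma$ to match the signs of $\mu^\eta(x)-\log x$. Monotonicity of the gradient gives
$$\sum_i\sqrt{x_i}\,|\mu_i^\eta(x)-\log x_i|\le(\mu^\eta(x)-\log x)'(y-x)\le(\mu^\eta(y)-\log x)'(y-x)\le C.$$
By (3.9), $\mu_i^\eta(x)\le\log\delta_i^\eta(x+e_i)\le\mu_i^\eta(x+e_i)$. Letting $\eta\to0$ proves (3.8).

It follows that $m(x)=\lim_{\eta\to0}m_\eta(x)/m_\eta(L\mathbf 1)$ exists and is positive on $\Omega$, and that $r_i(x)=m(x+e_i)/m(x)$ there. For every $x$, let $x\vee L$ have coordinates $\max(x_i,L)$, and put
$$\ell(x)=\log m(x\vee L),\qquad U(z)=E_\theta\ell(X).$$
By (3.8) and (3.1),
$$|\ell(x+e_i)-\ell(x)|\le C/\sqrt{x_i+1},\qquad \nabla_iU=2z_iE_\theta\{\ell(X+e_i)-\ell(X)\}.\tag{3.10}$$
Since $\theta_iE_\theta(X_i+1)^{-1}\le1$, the function $U$ is Lipschitz on $R^{2p}$.

*Step 5: verification of (2.6).* Define
$$q_i=E_\theta(r_i-1)^2,\qquad \mathcal E=\sum_i\theta_iq_i,\qquad b_i=z_iE_\theta(r_i^2-1),\qquad \tilde b_i=2z_iE_\theta(r_i-1).$$
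These are smooth functions of $z$. By (3.7), $q_i\le C$. Also
$$\theta_iq_i=\int_0^{\theta_i}e^{s-\theta_i}E_{\theta(s)}\{(X_i+1)(r_i-1)^2\}\,ds,$$
where $\theta(s)$ is $\theta$ with its $i$th coordinate replaced by $s$. So $\mathcal E$ is bounded. Since $b_i=\tilde b_i+z_iq_i$, we have $|b|^2+|\tilde b|^2\le C\mathcal E$.

By (3.1) and (3.3), domination implies that, for every $d\in\mathcal D$,
$$2\operatorname{div}(Q_db)+|\tilde b|_{Q_d}^2\le2\operatorname{div}(Q_db)+4\sum_id_i\theta_iq_i\le0.\tag{3.11}$$
Convolve the last inequality with $\varphi_t$. Schwarz's inequality gives $\mathcal E_t\le C\,|b|*|\nabla\varphi_t|\le Ct^{-1}\mathcal E_t^{1/2}$. Hence
$$\mathcal E_t\le Ct^{-2},\qquad |\tilde b*\varphi_t|\le Ct^{-1}.\tag{3.12}$$

Next compare $b$ and $\tilde b$ with $\nabla U$. On $\Omega$ we have $|r_i-1-\log r_i|\le C(r_i-1)^2$ by (3.8). Off $\Omega$, use (3.10), Schwarz's inequality and the bound on $\mathcal E$. This gives
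$$|b_i-\nabla_iU|+|\tilde b_i-\nabla_iU|\le C\sqrt{\theta_i}\,q_i+CP_\theta(X\notin\Omega)^{1/2}\le\omega,$$
where $\omega=C(\mathcal E+\sum_le^{-\theta_l/4})$. The last inequality uses $\sqrt{\theta_i}q_i\le\theta_iq_i$ for $\theta_i\ge1$, and $q_i\le C$ otherwise.

Each $z_l$ is two-dimensional, so $e^{-|z_l|^2/4}*\varphi_t\le Ct^{-2}$. Thus $\omega_t\le Ct^{-2}$. Since $|\nabla\varphi_t|\le Ct^{-1}\varphi_{2t}$, and by (3.12),
$$\Delta_{Q_d}U_t\le\operatorname{div}(Q_db)*\varphi_t+Ct^{-3},\qquad |\nabla U_t|_{Q_d}^2\le|\tilde b*\varphi_t|_{Q_d}^2+Ct^{-3}.$$
Now (3.11) and Jensen's inequality give (2.6).

*Step 6: conclusion.* For $x\in\Omega$ and $\theta=x$, (3.10) gives $|U-\ell(x)|\le C\sum_iE_\theta|\sqrt{X_i}-\sqrt{x_i}|\le C$. Since $|z|^2=\sum_i\theta_i$, Lemma 2 shows that
$$m(x)\ge c|x|^{-g}\quad\text{on }\Omega,\qquad\text{for each }g>0\text{ with }g\ge\gamma.\tag{3.13}$$
If $\delta$ is proper Bayes, then $m$ is summable. So (3.13) cannot hold with $g=p$, and therefore $\gamma>p$.

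Suppose finally that $\delta$ is admissible and $\gamma<p-1$. Take $g<p-1$ in (3.13), and put $J=(m_\eta/m)^{1/2}$ on $\Omega$. There
$$m_\eta(r_i^{\pi_\eta}-r_i)^2=mr_i^2\,\frac{\{J(x+e_i)^2-J(x)^2\}^2}{J(x)^2}\ge cm\{J(x+e_i)-J(x)\}^2 .$$
Hence (3.4) gives
$$\sum_i\sum_{x\in\Omega}(x_i+1)m(x)\{J(x+e_i)-J(x)\}^2\le C\eta.\tag{3.14}$$

As in [15], run a Pólya urn. Start at $Y_0=L\mathbf 1$, and move from $Y_s=y$ to $y+e_i$ with probability $(y_i-L+1)/(s+p)$. Then $Y_s$ is uniform on its $\binom{s+p-1}{p-1}$ possible values. By (3.13),
$$P(Y_s=y,\ Y_{s+1}=y+e_i)\le C(s+1)^{g-p}(y_i+1)m(y),$$
and $EJ(Y_s)^2\le C(s+1)^{g-p+1}\sum_xm_\eta(x)\to0$ as $s\to\infty$. Since $\sum_s(s+1)^{g-p}<\infty$, Schwarz's inequality and (3.14) give
$$m_\eta(L\mathbf 1)^{1/2}=J(Y_0)\le\sum_sE|J(Y_{s+1})-J(Y_s)|\le C\eta^{1/2}.$$
This contradicts $\inf_\eta m_\eta(L\mathbf 1)>0$. ∎

*Example 2.* For a single loss, $\gamma=2p-2$. Theorem 2 then reduces to the known fact that proper Bayes minimax estimators exist exactly when $p\ge3$ (see [7], [12], [13]).

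## 4. Weights known within a factor

Let $\mathcal D=[1,K]^p$. Put $k=1$ in the normal case and $k=2$ in the Poisson case. Then $n=kp$, $z_i\in R^k$ and $Q_d=\operatorname{diag}(d_1I_k,\dots,d_pI_k)$. Denote the exponent by $\gamma_p(K)$.

For $0<\nu<k$ and $s>0$, let $f_1(s)$ and $f_2(s)$ be the integrals of
$$e^{-su}u^{\nu/2-1}|1-u|^{(k-\nu)/2-1}\tag{4.1}$$
over $0<u<1$ and over $u>1$ respectively. Put $y_j(s)=-2sf_j'(s)/f_j(s)$. It is shown below that $y_j(s)=\nu$ has a unique root $s_j$, and that
$$K_k(\nu)=s_1/s_2$$
decreases strictly and continuously from $\infty$ to $1$. Let $\nu_k(K)$ be the inverse function, with $\nu_k(1)=k$. The critical ratio is defined as $K_k^*=K_k(k/2)$. Numerically,
$$K_1^*\approx0.62976/0.15172\approx4.15,\qquad K_2^*\approx1.5800/0.1953\approx8.09 .$$

**THEOREM 3.** *Let $K\ge1$, $\nu=\nu_k(K)$ and $\tau=2-k+\nu$. Then*
$$\gamma_p(K)\le p\nu-\tau^2/2,\qquad\text{and}\qquad\gamma_p(K)\ge p\nu-2\ \text{ if } p\nu>2.\tag{4.2}$$

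**THEOREM 4.** *Let $\mathcal D=[1,K]^p$, with $p\ge3$ under (1.1) and $p\ge2$ under (1.2). Let $\nu$ and $\tau$ be as above.*

*(i) If $K<K_k^*$, then $\nu>k/2$. An admissible simultaneous improvement exists if $p(\nu-k/2)\ge1$. A proper Bayes one exists if $p(\nu-k/2)>2$, and only if $p(\nu-k/2)>\tau^2/2$.*

*(ii) If $K\ge K_k^*$, there is no proper Bayes simultaneous improvement for any $p$.*

*(iii) In the normal case, if $K\ge K_1^*$, every simultaneous improvement is inadmissible, for every $p$.*

*(iv) In the Poisson case, if $K>K_2^*$, every simultaneous improvement is inadmissible when $p>(1-\nu^2/2)/(1-\nu)$.*

*Remark 4.* The two bounds in (4.2) coincide at $K=1$. By (i), the smallest dimension that admits a proper Bayes simultaneous improvement is of exact order $(\nu-k/2)^{-1}$. It tends to infinity as $K\uparrow K_k^*$.

*Remark 5.* Statement (iv) is weaker than (iii). For $K=K_2^*$, and for the finitely many $p$ omitted in (iv), Theorem 2 still gives the exact criterion for admissibility. The bounds (4.2) do not decide whether it is met.

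PROOF OF THEOREM 3. For $K=1$ we have $\gamma=n-2$, which agrees with (4.2). Fix $\nu\in(0,k)$. We prove (4.2) for $K=K_k(\nu)$, and then show that every $K>1$ arises from exactly one $\nu$.

*The profile.* Integration by parts in (4.1) gives $2sf_j''+(k+2s)f_j'+\nu f_j=0$. In terms of $y_j$, this reads
$$\lambda_j:=\frac{2sy_j'}{y_j}=\tau+(y_j-\nu)\Big(1-\frac{2s}{y_j}\Big).\tag{4.3}$$
Now $y_j/(2s)$ is the mean of $u$ under the density proportional to (4.1) on the corresponding interval. This mean decreases in $s$. Therefore
$$0<y_1<2s<y_2,\qquad \lambda_j\le2 .$$

By (4.3), $\lambda_1\ge\tau>0$ wherever $y_1\le\nu$, and $\lambda_2\ge\tau$ wherever $y_2\ge\nu$. Thus $y_1$, which starts at zero, cannot stay below $\nu$ as $s\to\infty$. Likewise $y_2$, which tends to infinity, cannot stay above $\nu$ as $s\to0$. Every root of $y_j=\nu$ has $y_j'>0$. So the roots $s_j$ are unique and continuous in $\nu$, and $s_2<\nu/2<s_1$.

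With $K=s_1/s_2$, define on $R^k$
$$f(\xi)=\begin{cases}f_1(|\xi|^2/2)/f_1(s_1),&|\xi|^2\le2s_1,\\ f_2(|\xi|^2/(2K))/f_2(s_2),&|\xi|^2>2s_1.\end{cases}$$
Let $d(\xi)=1$ on the first region and $d(\xi)=K$ on the second. Put $y(\xi)=-\xi'\nabla\log f(\xi)$. Then $y\le\nu$ on the first region, $y\ge\nu$ on the second, and
$$d(\xi)\Delta f=(y-\nu)f .$$
The values of $f$, $\nabla f$ and $\Delta f$ agree across the interface, so the radial function $f$ is $C^2$. Moreover,
$$\max_{1\le d\le K}d\,\Delta f=(y-\nu)f,\qquad \nabla y=-\lambda\nabla\log f\quad\text{with }\tau\le\lambda(\xi)\le2.\tag{4.4}$$
Put $F(z)=\prod_if(z_i)$, $Y(z)=\sum_iy(z_i)$ and $\beta=p\nu$. The function $F$ and its first two derivatives have Gaussian decay.

*The lower bound.* By (4.4), $\Delta_{Q_d}F\le(Y-\beta)F$ for all $d\in\mathcal D$. If $\beta>2$, put
$$V(z)=\int_0^\infty s^{\beta-3}F(sz)\,ds.\tag{4.5}$$
This function is positive, $C^2$ for $z\neq0$, and homogeneous of degree $2-\beta$. Also
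$$\Delta_{Q_d}V\le\int_0^\infty s^{\beta-1}\{Y(sz)-\beta\}F(sz)\,ds=-\int_0^\infty\frac{d}{ds}\{s^\beta F(sz)\}\,ds=0 .$$
So $w=-(\beta-2)^{-1}\log V$ satisfies (2.1) with $g=\beta-2$.

*The upper bound.* Let $v$ be as in (2.2). The function $G=\beta v+\log F$ tends to $-\infty$ at zero and at infinity. So it has a maximum at some $z\ne0$, where $\nabla G=0$ and $H=-\nabla^2G$ is nonnegative definite.

The identity $z'\nabla G=\beta-Y$ holds everywhere off the origin. At the maximum, it and its derivative give $Y=\beta$ and $Hz=\nabla Y$. By (4.4), $0<z'Hz\le2\beta$.

Take $Q=Q_d$ with $d_i=d(z_i)$, and put $W=|\nabla\log F|_Q^2=\beta^2|\nabla v|_Q^2>0$. Schwarz's inequality gives $H\ge(Hz)(Hz)'/(z'Hz)$. Hence, by (4.4),
$$\operatorname{tr}(QH)\ge\frac{|\nabla Y|_Q^2}{2\beta}\ge\frac{\tau^2W}{2\beta}.$$
On the other hand, $\Delta_Q\log F=Y-\beta-W=-W$, and $\beta\Delta_Qv\ge\gamma W/\beta$ by (2.2). Therefore
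$$\operatorname{tr}(QH)\le W(1-\gamma/\beta).$$
Comparing the two inequalities gives $\gamma\le\beta-\tau^2/2$.

*The function $K_k$.* The two bounds show that $\gamma_p(K_k(\nu))/p\to\nu$ as $p\to\infty$. Since $\gamma_p(K)$ is nonincreasing in $K$, the function $K_k$ is strictly decreasing.

The calculation in Example 1 gives $\gamma_p(K)\ge(kp-1)/K-1$. Hence $K_k(\nu)\ge k/\nu$, which tends to infinity as $\nu\to0$. As $\nu\to k$, both normalized densities (4.1) concentrate at $u=1$, and $y_j(s)\to2s$. Then $s_j\to k/2$, so $K_k(\nu)\to1$. ∎

PROOF OF THEOREM 4. By Theorems 1 and 2, the two criteria are $\gamma\ge kp/2-1$ and $\gamma>kp/2$. Also $K<K_k^*$ if and only if $\nu>k/2$. Statements (i), (ii) and (iv) follow on inserting (4.2).

For (iii), we have $\nu\le1/2$, $\tau=1+\nu$ and $p\ge3$. Hence
$$\frac p2-\gamma\ge3\Big(\frac12-\nu\Big)+\frac{(1+\nu)^2}{2}=\frac{(2-\nu)^2}{2}\ge\frac98>1 ,$$
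and Theorem 1(i) applies. ∎

*Example 3.* The priors in Theorem 4(i) can be written down. With $V$ from (4.5) and $g=p\nu-2$, the prior density of $\theta$ is
$$\{A^2+V(z)^{-2/g}\}^{-g},$$
for any sufficiently large $A$. Here $z=\theta$ in the normal case, and $|z_i|^2=\theta_i$ in the Poisson case.

For normal means with $K=2$, one finds numerically that $\nu\approx0.714$. This prior then gives an admissible simultaneous improvement for $p\ge5$, and a proper Bayes one for $p\ge10$. No proper Bayes one exists for $p\le6$. By Example 1, no orthogonally equivariant simultaneous improvement is admissible for any $p$.
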